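# Optimal PAC-Bayes Certificates for Policy Evaluation from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between a critic and the true value function is hard to certify, because an agent that never revisits a state cannot separate the error of its critic from the noise of the environment. Tasdighi et al. proposed a PAC-Bayes bound on this distance that needs only one trajectory and a spectral gap. We show that their bound fails as stated, and we prove one that is valid and sharper than its natural repair. It subtracts an explicit multiple of the variance of the observed returns from the Monte Carlo loss. The worst-case sampling term falls from order $(1-\gamma)^{-4}$ to $(1-\gamma)^{-2}$, and the complexity of the posterior enters at a fast rate. The bound converges to the true error plus a closed-form constant that does not depend on the critic. On every continuous environment whose transition density is bounded below by the gap, no valid certificate can lower this constant by any amount. The complexity term is minimax optimal up to an absolute factor, jointly in the horizon, the gap, the divergence, the confidence level and the sample size.

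## 1 Introduction

Actor-critic agents base their decisions on a learned value function. Before relying on such a critic, one would like a *certificate*: a number computed from the agent's experience that bounds the error of the critic with high probability. With a simulator, one can restart many times from the same state and average out the noise. A physical system usually offers one stream of states, none of which occurs twice.

PAC-Bayesian analysis suits this task because it covers distributions over critics that are chosen after seeing the data. Existing bounds control the one-step temporal difference (TD) loss and convert it to a value error by contraction [6, 20]. The conversion costs the square of the horizon. It also requires subtracting the transition noise, which is not observable. Fard et al. [6] assume that the noise is known or estimated separately. Tasdighi et al. [20] replace it by the stationary variance of the critic, which overstates it and invalidates their bound.

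We determine how much noise may be subtracted. A spectral gap limits how well the present state predicts the future, so a fixed share of the variance of the return must be noise. Subtracting this share from the Monte Carlo loss gives a certificate with no contraction factor (Theorem 1). Although a return extends over the whole horizon, the effective sample size turns out to depend on the mixing of the chain alone. The posterior that minimizes the certificate satisfies a fast-rate oracle inequality for the true value error (Theorem 2). We then prove matching lower bounds that apply to all certificates, PAC-Bayesian or otherwise (Theorem 3).

## 2 Background and prior art

### 2.1 Reinforcement learning

We fix a policy and absorb it into the dynamics, writing $X(s)$ for $X(s,\pi(s))$. For a stochastic policy, read $s$ as a state-action pair. This gives a Markov kernel $P$ on a standard Borel space $\mathcal S$, an invariant distribution $\mu$, a reward $r:\mathcal S\to[0,R]$ and a discount factor $\gamma\in[0,1)$. The chain $(s_t)_{t\ge1}$ is stationary, and we observe $s_1,\dots,s_n$ with their rewards. Set
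$$H=\frac1{1-\gamma},\qquad B=R^2H^2,\qquad G_t=\sum_{k\ge0}\gamma^kr(s_{t+k}),\qquad Q(s)=\mathbb E[G_1\mid s_1=s].$$
Norms, inner products and variances of functions refer to $L^2(\mu)$. Critics form a jointly measurable family of functions $X:\mathcal S\to[0,RH]$. The value error of a distribution $\rho$ over critics is
$$\mathcal E(\rho)=\mathbb E_{X\sim\rho}\|Q-X\|^2 .$$
By Jensen's inequality, it also bounds the error of the mean critic.

Let $\Pi f=\mu(f)$. We assume an absolute spectral gap: for a known $\lambda<1$,
$$\|P-\Pi\|\le\lambda,\qquad\text{and we write }\tau=\frac1{1-\lambda}.\tag{G}$$
Equivalently, $\operatorname{var}Pf\le\lambda^2\operatorname{var}f$ for all $f$. We assume neither reversibility nor uniform ergodicity. In [20] the gap is imposed on the sequence of TD errors. That sequence depends on the critic and is generally not Markov, so we impose the gap on the states.

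### 2.2 Guarantees for value functions

Earlier work falls into four groups.

**(i) Simulator-based approaches** estimate the value error from repeated rollouts [17]. They need the repeated access to a state known as double sampling [1].

**(ii) Oracle inequalities** compare a learned critic with a reference in its class. Duan and Wainwright [5] treat kernel-based multi-step methods on one path. Van der Laan et al. [21] treat off-policy selection among finitely many critics under a spectral gap. These results do not give computable bounds on the value error, since the error of the reference is unknown.

**(iii) PAC-Bayes bounds for Markov data** control one-step prediction losses under a pseudo-spectral gap [10], or the expected return of a policy [22]. The bounds of [6, 20] control $\mathcal E(\rho)$ and are the closest to ours.

**(iv) Impossibility results** explain the difficulty. Sutton and Barto [19, Section 11.6] observe that the value error is not learnable under state aliasing, and that it differs from the Monte Carlo loss by a constant. Barber [2] and Lee and Barber [11] prove non-vanishing lower bounds for distribution-free inference on a regression function when covariates do not repeat. Jiang [9] discusses related limits on verification in reinforcement learning. To our knowledge, the best possible certificate under a spectral gap has not been identified before.

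### 2.3 PAC-Bayesian analysis

Fix a prior $\rho_0$ that does not depend on the data, and abbreviate $\mathrm{KL}(\rho)=\mathrm{KL}(\rho\|\rho_0)$. We use a standard consequence of the Donsker–Varadhan formula and Markov's inequality [3, 4]. If a data-dependent quantity $W(X)$ satisfies $\mathbb Ee^{W(X)}\le1$ for every $X$, then with probability at least $1-e^{-\ell}$,
$$\mathbb E_{X\sim\rho}W(X)\le\mathrm{KL}(\rho)+\ell\qquad\text{for all }\rho.\tag{1}$$

Let $\widetilde L(X)=\mathbb E(r(s_1)+\gamma X(s_2)-X(s_1))^2$, and let $\widehat L^{\rm TD}(\rho)$ be its empirical version averaged over $\rho$. The main theorem of [20] asserts that, for $\nu>0$ and with probability at least $1-\delta$,
$$\mathcal E(\rho)\le H^2\Big(\widehat L^{\rm TD}(\rho)-\gamma^2\mathbb E_\rho\operatorname{var}X+\frac{\nu\bar\lambda B^2}{8n}+\frac{\mathrm{KL}(\rho)+\log(1/\delta)}\nu\Big).\tag{2}$$
Here $\bar\lambda=(1+\lambda)/(1-\lambda)$, with $\lambda$ taken from the chain of TD errors. The proof identifies an expected conditional variance with a total variance. The correct decomposition is
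$$\widetilde L(X)=\|r+\gamma PX-X\|^2+\gamma^2(\operatorname{var}X-\operatorname{var}PX).\tag{3}$$

**Proposition 1.** *For every $\gamma\in(0,1)$ there is a six-state environment that satisfies (G), in which the TD errors of $Q$ are i.i.d., and for which the following holds. With $\rho=\rho_0$ concentrated at $Q$ and $\nu=\sqrt n$, the right side of (2) converges almost surely to $-\gamma^2H^2/16$.*

By (3) and (G), the natural repair is to multiply the variance term of (2) by $1-\lambda^2$. We use this repaired bound as our benchmark.

## 3 Certifying a critic with PAC-Bayes

### 3.1 A sharp PAC-Bayesian bound for policy evaluation

All proofs are in Appendix A. Define
$$\alpha=\frac{\gamma^2(1-\lambda^2)}{1-\gamma^2},\qquad \Phi=\frac{\gamma^2(\lambda^2\operatorname{var}Q-\operatorname{var}PQ)}{1-\gamma^2\lambda^2},\qquad \Psi=\frac{\gamma^2(\operatorname{var}Q-\operatorname{var}PQ)}{1-\gamma^2\lambda^2}.$$
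The constant $\alpha$ is known. The quantities $\Phi$ and $\Psi$ depend on the environment and appear only in the analysis.

**Lemma 1.** *Under (G), every critic $X$ satisfies*
$$\mathbb E(G_1-X(s_1))^2-\frac\alpha{1+\alpha}\operatorname{var}G_1=\|Q-X\|^2+\Phi .$$
*Moreover, $0\le\Phi\le\Psi\le\operatorname{var}(r)/(1-\gamma\lambda)^2$.*

The left side can be estimated without double sampling. For a fixed gap, the offset $\Phi$ stays bounded as $\gamma\to1$.

We complete the unobserved end of the trajectory with the average reward $\widehat r=\frac1n\sum_tr(s_t)$. That is, we compute
$$\widehat G_{n+1}=H\widehat r,\qquad \widehat G_t=r(s_t)+\gamma\widehat G_{t+1}\quad(t=n,\dots,1).$$
With $\overline G=\frac1n\sum_{t\le n}\widehat G_t$, put
$$\widehat L(X)=\frac1n\sum_{t=1}^n(\widehat G_t-X(s_t))^2,\qquad \widehat L(\rho)=\mathbb E_\rho\widehat L(X),\qquad \widehat V=\frac1n\sum_{t=1}^n(\widehat G_t-\overline G)^2 .$$

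**Theorem 1.** *Assume (G). Fix $n\ge1$, $\delta\in(0,1)$ and $\eta\in(0,1/3]$. Define*
$$\kappa=\frac{(1-\eta)\alpha}{1+\eta+(1-\eta)\alpha},\qquad \operatorname{pen}(\rho)=\frac{B\tau\,\big(125\,\mathrm{KL}(\rho)+300\log(12/\delta)\big)}{\eta n},$$
$$U(\rho)=\frac{\widehat L(\rho)-\kappa\widehat V+\operatorname{pen}(\rho)}{1-\eta}.$$
*With probability at least $1-\delta$, simultaneously for all $\rho$,*
$$\mathcal E(\rho)\ \le\ \mathcal E(\rho)+\Phi\ \le\ U(\rho)\ \le\ \mathcal E(\rho)+\Phi+\eta\big(3\mathcal E(\rho)+9\Psi\big)+3\operatorname{pen}(\rho).\tag{4}$$

The certificate $U$ is computable from the trajectory, the prior and the known parameters. For a fixed $\rho$ of finite divergence, it converges in probability to $\mathcal E(\rho)+\Phi$ if $\eta\to0$ and $\eta n\to\infty$. This limit never exceeds that of the benchmark.

**Proposition 2.** *Under (G), every critic $X$ satisfies*
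$$\|Q-X\|^2+\Phi\le H^2\big(\widetilde L(X)-\gamma^2(1-\lambda^2)\operatorname{var}X\big).$$
*At $X=Q$, the right side equals $H^2(1-\gamma^2\lambda^2)\Phi$, which is at least $H\Phi$.*

The table compares the two bounds at the same gap, with $\nu$ and $\eta$ tuned for the posterior at hand. We write $C=\mathrm{KL}(\rho)+\log(12/\delta)$ and omit absolute constants in the last two rows.

| | Repaired bound (2) | Theorem 1 |
|---|---|---|
| Limit at the exact critic | $H^2(1-\gamma^2\lambda^2)\,\Phi$ | $\Phi$ |
| Sampling term | $R^2H^4\sqrt{\tau C/n}$ | $RH\sqrt{(\mathcal E(\rho)+\Psi)\,\tau C/n}+R^2H^2\tau C/n$ |
| Samples for that term to fall below $B$ | $H^4\tau C$ | $\tau C$ |

Since $\mathcal E(\rho)+\Psi\le 5B/4$, the sampling term improves by at least order $H^2$ whenever $n\ge\tau C$.

The rate is fully fast when the declared gap is conservative. If $1-\|P-\Pi\|^2\ge2(1-\lambda^2)$, the definitions give $\Psi\le2\Phi$. The choice $\eta=1/3$ then yields $U(\rho)\le2\mathcal E(\rho)+7\Phi+O(B\tau C/n)$.

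### 3.2 A learning rule for this bound

The variance correction does not depend on the critic. Hence $U$ is minimized by the Gibbs posterior
$$\widehat\rho(dX)\propto\exp\Big(-\frac{\eta n}{125B\tau}\widehat L(X)\Big)\rho_0(dX).$$
Its analysis needs less than (G). It suffices that $\tau$ be a number such that
$$\|P^m-\Pi\|\le1-m/\tau\quad\text{for some integer }m\ge1.\tag{M}$$
Condition (G) gives (M) with $m=1$. A pseudo-spectral gap $\gamma_{\rm ps}=\max_m(1-\|P^m-\Pi\|^2)/m>0$, as in [10, 16], gives (M) with $\tau=2/\gamma_{\rm ps}$.

**Theorem 2.** *Assume (M), and fix $\eta\in(0,1/3]$ and $\ell\ge1$. With probability at least $1-4e^{-\ell}$, for all $\rho$,*
$$\big|\widehat L(\rho)-\widehat L(Q)-\mathcal E(\rho)\big|\le\eta\,\mathcal E(\rho)+\frac{125B\tau(\mathrm{KL}(\rho)+\ell)}{\eta n}.\tag{5}$$
*On the same event,*
$$\mathcal E(\widehat\rho)\le\inf_\rho\Big\{(1+3\eta)\mathcal E(\rho)+\frac{375B\tau(\mathrm{KL}(\rho)+\ell)}{\eta n}\Big\}.$$

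Neither realizability nor Bellman completeness is required. Since $\widehat L(Q)\ge0$, inequality (5) also gives a certificate under (M) alone, without the variance correction.

Consecutive returns overlap over about $H$ steps, so a blocking argument would put $H+\tau$ in place of $\tau$. We avoid this loss with an exponential martingale that runs backwards in time (Lemma 3).

## 4 Lower bounds

Fix $\gamma$, $\lambda$, $n$, a state space, a reward function and critics $X_1,\dots,X_M$. A *$\delta$-certificate* is a collection of measurable functions $U_j(s_1,\dots,s_n)$ such that
$$\mathbb P\big(U_j\ge\|Q-X_j\|^2\text{ for all }j\big)\ge1-\delta$$
for every pair $(P,\mu)$ satisfying (G). It may depend arbitrarily on the fixed objects. Theorem 1 with a uniform prior gives such a certificate, with $\mathrm{KL}=\log M$.

**Theorem 3.**

*(a) The offset. Let $\mathcal S=[0,1)$, let $\mu$ be Lebesgue measure, and let $P$ be any $\mu$-preserving kernel with a density $p(s,s')\ge1-\lambda$. Then (G) holds. For every reward, every critic $X$, every $n$ and every $\delta$-certificate $U_1$ for $X$,*
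$$\mathbb P\big(U_1\ge\|Q-X\|^2+\Phi\big)\ge1-\delta .$$

*(b) The complexity term. Let $\delta\le1/8$, $\varepsilon=B\tau\log(M/\delta)/n\le B$ and $E\in[0,B/4]$. There are a finite state space, a reward and $M$ critics with the following property. For every $\delta$-certificate there are an environment satisfying (G) and an index $j$ such that $\|Q-X_j\|^2=E$, $\Phi=\Psi=0$, and*
$$\mathbb P\Big(U_j\ge E+\max\big\{\sqrt{E\varepsilon/12},\ \varepsilon/12\big\}\Big)\ge\frac12 .$$

*(c) The noise term. Let $\gamma,\lambda\in(0,1)$ and $\delta\le1/8$. There is an environment satisfying (G) with $\Phi=0<\Psi$ in which, for all large $n$, every $\delta$-certificate for the exact critic satisfies*
$$\mathbb P\Big(U_1\ge\frac\lambda8\,\Psi\sqrt{\tau/n}\Big)\ge\frac12 .$$
*If $\gamma=\lambda\ge1/2$, then $\Psi\ge B/72$, so the threshold has order $\sqrt{\Psi B\tau/n}$.*

Part (a) holds for each environment separately and has no constant-factor loss. Every valid certificate obeys the same lower bound as ours does in (4). The statement transfers to any atomless standard Borel probability space, since such a space is isomorphic to $[0,1)$ with Lebesgue measure. It remains true if $\mu$ is known, because all alternatives in the proof share it.

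Part (b) matches the sampling term of Theorem 1 for all horizons and gaps, without logarithmic factors. Part (c) shows that the term $\eta\Psi$ in (4) cannot be removed or replaced by a multiple of $\eta\Phi$.

## 5 Conclusion

One trajectory and a spectral gap suffice to certify the value error up to the offset $\Phi$, with a minimax optimal complexity term. On continuous environments with transition density at least $1-\lambda$, this is exactly what can be certified.

Several limitations remain. The bound holds for every chain satisfying (G), but we do not claim that its offset is optimal on each chain outside the class of Theorem 3(a). The order of the $\Psi$ term is matched only in the regime of Theorem 3(c), and the absolute constants are not optimized. The certificate needs a known bound on $\lambda$, as does (2). It also uses the time order of a stationary trajectory of one policy, so it does not cover buffers that mix policies or discard that order.

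## Appendix A: Proofs and derivations

By scaling we take $R=1$, so $B=H^2$. We write
$$\bar r=\mu(r),\qquad \tilde r=r-\bar r,\qquad q=Q-H\bar r=\sum_{k\ge0}\gamma^kP^k\tilde r,\qquad \sigma^2=\mathbb E(G_1-Q(s_1))^2 .$$

### A.1 Population identities

**Proof of Proposition 1.** Let $y_t,\xi_t$, $t\ge0$, be independent fair bits. Put $x_{t+1}=y_t+\xi_{t+1}$, $s_t=(x_t,y_t)$ and $r(x,y)=x/2$. For centered $f$, we have $Pf=c\,(2y-1)$ with
$$c=\mathbb E[(2y_1-1)f(s_2)]=\mathbb E[(x_2-1)f(s_2)].$$
Since $\mathbb E(x_2-1)^2=1/2$, condition (G) holds with $\lambda=1/\sqrt2$.

Up to additive constants, $Q=x/2+\gamma y/2$ and $PQ=y/2$. The TD errors of $Q$ are $\frac\gamma2(\xi_{t+1}-\frac12)+\frac{\gamma^2}2(y_{t+1}-\frac12)$, which are i.i.d. By the law of large numbers and (3), the bracket in (2) tends to $-\gamma^2\operatorname{var}PQ=-\gamma^2/16$. ∎

**Proof of Lemma 1.** The Bellman equation gives $G_1-Q(s_1)=\sum_{k\ge1}\gamma^k(Q(s_{k+1})-PQ(s_k))$, a sum of martingale differences. This yields the classical identity [13, 18]
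$$\sigma^2=\frac{\gamma^2}{1-\gamma^2}(\operatorname{var}Q-\operatorname{var}PQ),\tag{6}$$
which needs only stationarity. Since $1+\alpha=(1-\gamma^2\lambda^2)/(1-\gamma^2)$, it follows that
$$\sigma^2=(1+\alpha)\Psi,\qquad \sigma^2-\alpha\operatorname{var}Q=(1+\alpha)\Phi.\tag{7}$$
The claimed identity follows from $\mathbb E(G_1-X(s_1))^2=\|Q-X\|^2+\sigma^2$ and $\operatorname{var}G_1=\operatorname{var}Q+\sigma^2$.

Condition (G) gives $0\le\Phi\le\Psi$ and $\|q\|\le\|\tilde r\|/(1-\gamma\lambda)$. The numerator of $\Psi$ is
$$\gamma^2\|q\|^2-\|q-\tilde r\|^2\le2\langle q,\tilde r\rangle-\|\tilde r\|^2\le\frac{1+\gamma\lambda}{1-\gamma\lambda}\operatorname{var}r,$$
which gives the last bound. ∎

**Proof of Proposition 2.** Let $g=Q-X$ and $d=r+\gamma PX-X$. Then $g=d+\gamma Pg$ and $\mu(g)=H\mu(d)$.

By (G), $|f|_*^2=\lambda^2\operatorname{var}f-\operatorname{var}Pf$ is a nonnegative quadratic form. Give triples $(f_1,f_2,c)$ the seminorm $(\operatorname{var}f_1+|f_2|_*^2+c^2)^{1/2}$, and let $a^2=\operatorname{var}g+\Phi$. Consider
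$$(g,\ \gamma Q,\ \gamma\lambda\sqrt\Phi)=(d,\ \gamma X,\ 0)+\gamma\,(Pg,\ g,\ \lambda\sqrt\Phi).$$
The left side has seminorm $a$, because $\Phi=\gamma^2|Q|_*^2+\gamma^2\lambda^2\Phi$. The last summand has seminorm $\gamma\lambda a$. The triangle inequality gives $(1-\gamma\lambda)^2a^2\le\operatorname{var}d+\gamma^2|X|_*^2$. Hence
$$\|g\|^2+\Phi=\mu(g)^2+a^2\le H^2\big(\|d\|^2+\gamma^2|X|_*^2\big).$$
By (3), this is the claim. At $X=Q$ we have $d=0$ and $\gamma^2|Q|_*^2=(1-\gamma^2\lambda^2)\Phi$. ∎

### A.2 Three concentration lemmas

The first lemma is standard. Part (i) is a form of the Bernstein inequality of [8], and we include a short proof by the León–Perron comparison [7, 12].

**Lemma 2.** *Assume (M).*

*(i) If the $f_t$ are centered and $|f_t|\le b<1/\tau$, then*
$$\log\mathbb E\exp\sum_tf_t(s_t)\le\frac\tau{1-\tau b}\sum_t\|f_t\|^2 .$$

*(ii) For fixed real $c_t$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,*
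$$\Big(\sum_tc_t\tilde r(s_t)\Big)^2\le\tau\ell\sum_tc_t^2 .$$

*Proof.* First let $m=1$ and $\lambda=1-1/\tau$. With $W=\Pi+\sqrt\lambda(I-\Pi)$, we have $P=WCW$ for a contraction $C$: take $C=\Pi+(P-\Pi)/\lambda$, or $C=\Pi$ if $\lambda=0$. Let $M_t$ denote multiplication by $e^{f_t}$. Since $W1=1$,
$$\mathbb E\exp\sum_tf_t(s_t)=\langle1,M_1PM_2\cdots PM_n1\rangle\le\prod_t\|WM_tW\| .$$
Each $WM_tW$ is positive semidefinite. Its quadratic form at a unit vector $c+y$, with $c$ constant and $y$ centered, is at most
$$c^2\big(1+\tfrac12e^b\|f_t\|^2\big)+2|c|\sqrt\lambda\,e^b\|f_t\|\|y\|+\lambda e^b\|y\|^2 .$$
We have $\lambda<1-b\le e^{-b}$, so the middle term is at most
$$(1-\lambda e^b)\|y\|^2+\frac{\lambda e^{2b}\|f_t\|^2}{1-\lambda e^b}.$$
The total is then at most $1+\|f_t\|^2/(e^{-b}-\lambda)\le1+\tau\|f_t\|^2/(1-\tau b)$. This proves (i).

For (ii) we use Hoeffding's inequality from [7]. For a stationary chain with $\|P-\Pi\|\le\lambda<1$ and centered $f_t$ with ranges of length $b_t$, it states that
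$$\log\mathbb E\exp\sum_tf_t(s_t)\le\frac{1+\lambda}{1-\lambda}\sum_t\frac{b_t^2}8\le\frac\tau4\sum_tb_t^2 .$$
Chernoff's method gives (ii).

For general $m$, split the indices into residue classes modulo $m$ and apply Hölder's inequality. Each class is a chain with parameter $\tau/m$, and the functions become $mf_t$. Both bounds on the exponential moment are unchanged. ∎

The next lemma replaces a double sum over the trajectory by an additive functional, at a cost proportional to $\|g\|^2$.

**Lemma 3.** *Assume (M). Let $|g|\le H$, $0<x\le1/72$, $\theta=x/(H^2\tau)$, and*
$$S=\sum_{1\le t\le u\le n}\gamma^{u-t}g(s_t)\tilde r(s_u).$$
*There are functions $F_1,\dots,F_n$ on $\mathcal S$ such that $\mathbb E\exp\big(\theta S-\theta\sum_uF_u(s_u)\big)\le1$ and*
$$|F_u|\le H^2,\qquad \|F_u\|\le1.35H\|g\|,\qquad \sum_u\mu(F_u)\le\mathbb ES+4.24\,xn\|g\|^2 .$$

*Proof.* Let $Z_u=\sum_{t\le u}\gamma^{u-t}g(s_t)$, so that $|Z_u|\le H^2$ and $S=\sum_u\tilde r(s_u)Z_u$. Let $P^*$ be the time-reversed kernel. Define $\psi_0=0$ and
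$$\psi_u(s,a)=ag(s)+\log\int e^{\psi_{u-1}(s',\gamma a)}P^*(s,ds').$$
Then $\psi_u(s,a)=\log\mathbb E[e^{aZ_u}\mid s_u=s]$. It is smooth and convex in $a$, and its derivative in $a$ satisfies $|\psi_u'|\le H^2$.

*The martingale.* Put $a_{n+1}=0$ and $a_u=\theta\tilde r(s_u)+\gamma a_{u+1}$. The variable $a_u$ is a function of $s_u,\dots,s_n$. Both $a_u$ and $\gamma a_{u+1}$ lie in
$$[a_-,a_+]=[-\theta H\bar r,\ \theta H(1-\bar r)].$$
Consider
$$Y_u=\exp\big(a_ug(s_u)+\psi_{u-1}(s_{u-1},\gamma a_u)-\psi_u(s_u,a_u)\big).$$
We have $Y_1=1$. For $u\ge2$, $Y_u$ is a function of $s_{u-1},\dots,s_n$, and $\mathbb E[Y_u\mid s_u,\dots,s_n]=1$. Therefore $\mathbb E\prod_uY_u=1$. Since $\sum_ua_ug(s_u)=\theta S$ and $\psi_n(\cdot,0)=0$,
$$\log\prod_uY_u=\theta S-\sum_u\big[\psi_u(s_u,a_u)-\psi_u(s_u,\gamma a_{u+1})\big].$$
By the mean value theorem, the bracket is at most $\theta F_u(s_u)$, where
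$$F_u(s)=\max_{a\in[a_-,a_+]}\tilde r(s)\psi_u'(s,a).$$
This proves the exponential inequality and $|F_u|\le H^2$.

*Moments of $F_u$.* Let $w_u=\psi_u'(\cdot,0)=\mathbb E[Z_u\mid s_u=\cdot\,]$. Then $\|w_u\|\le H\|g\|$ and $\sum_u\mu(\tilde rw_u)=\mathbb ES$. By convexity, $D_u=F_u-\tilde rw_u$ satisfies
$$0\le D_u\le\psi_u'(\cdot,a_+)-\psi_u'(\cdot,a_-)\le2H^2 .$$
The function $\bar\psi_u(s,a)=\psi_u(s,a)-aw_u(s)$ is convex and nonnegative in $a$, and it vanishes at $0$. Hence $|a|\,|\bar\psi_u'(s,a)|\le\bar\psi_u(s,2a)$.

For $|a|\le\theta H$, apply Jensen's inequality and then Lemma 2(i) with $b=4x/\tau$. Since $1/(1-4x)\le1.06$,
$$\mu\big(\bar\psi_u(\cdot,2a)\big)\le\log\mathbb Ee^{2a(Z_u-\mathbb EZ_u)}\le4.24\,\tau a^2H\|g\|^2 .$$
Taking $a=a_\pm$ gives $\mu(D_u)\le4.24\,\tau H(a_+-a_-)\|g\|^2=4.24\,x\|g\|^2$. Finally, $\|D_u\|^2\le2H^2\mu(D_u)\le(0.35H\|g\|)^2$. The remaining claims follow. ∎

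**Lemma 4.** *Assume (M) and let $\ell\ge2$. With probability at least $1-2e^{-\ell}$,*
$$\Big(\sqrt{\widehat L(Q)}-\sigma\Big)^2\le\frac{6H^2(\tau+H)\ell}n .$$

*Proof.* We prove a change-of-measure inequality and finish with Marton's conditioning argument [14].

*Step 1.* If $Y\in[a,a+b]$ with $a\ge0$, then any two probability densities $p,p'$ satisfy
$$\Big|\sqrt{\mathbb E_{p'}Y^2}-\sqrt{\mathbb E_pY^2}\Big|\le b\sqrt{\mathrm{KL}(p'\|p)}.\tag{8}$$
Indeed, $|Y^2-a(a+b)|\le bY$. By Cauchy–Schwarz,
$$|\mathbb E_{p'}Y^2-\mathbb E_pY^2|\le b\int Y|p'-p|\le b\Big(\int(\sqrt{p'}-\sqrt p)^2\Big)^{1/2}\Big(\sqrt{\mathbb E_{p'}Y^2}+\sqrt{\mathbb E_pY^2}\Big),$$
and $\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p'\|p)$.

*Step 2.* Let $\mathbb P$ be the law of the infinite trajectory, with natural filtration $(\mathcal F_t)$. Let $\mathbb P'$ be any law with $\Lambda=\mathrm{KL}(\mathbb P'\|\mathbb P)<\infty$. Put
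$$N_t=G_t-Q(s_t),\qquad A=\frac1n\sum_{t=1}^nN_t^2,\qquad J_k^2=\frac1n\sum_{t=1}^n\mathbb E'\,\mathbb E[N_t^2\mid\mathcal F_{t+k}].$$
Given $\mathcal F_{t+k}$, the variable $|N_t|$ lies in an interval of length $\gamma^{k+1}H$. In particular, $J_k^2\to\mathbb E'A$ as $k\to\infty$.

Let $h=\lceil H\rceil$. The variable $Y=\mathbb E[N_t^2\mid\mathcal F_{t+k+h}]^{1/2}$ lies in the same interval. Apply (8) to $Y$ and the two conditional laws of $(s_{t+k+1},\dots,s_{t+k+h})$ given $\mathcal F_{t+k}$. By the chain rule, the $\mathbb P'$-expectations of their divergences sum over $t$ to at most $h\Lambda$. Minkowski's inequality gives
$$|J_{k+h}-J_k|\le\gamma^{k+1}H\sqrt{h\Lambda/n}.$$
Sum over $k=0,h,2h,\dots$, using $\gamma^h\le1/e$ and $\gamma^2h\le H$. We obtain
$$\big|\sqrt{\mathbb E'A}-J_0\big|\le1.59H\sqrt{H\Lambda/n}.$$

*Step 3.* The function $v(s)=\operatorname{var}(G_1\mid s_1=s)$ takes values in $[0,H^2/4]$. It satisfies $\mu(v)=\sigma^2$, $\operatorname{var}v\le H^2\sigma^2/4$ and $J_0^2=\mathbb E'\frac1n\sum_tv(s_t)$.

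For $y>0$, apply Lemma 2(i) to $\pm\frac{4y}{(1+y)\tau H^2}(v-\sigma^2)$. With $z^2=H^2\tau\Lambda/(4n)$, the Donsker–Varadhan inequality gives
$$|J_0^2-\sigma^2|\le y\sigma^2+(1+1/y)z^2 .$$
The infimum over $y$ is $2\sigma z+z^2$. Therefore $|J_0-\sigma|\le(1+\sqrt2)z\le1.21H\sqrt{\tau\Lambda/n}$.

*Step 4.* We have shown that $|\sqrt{\mathbb E'A}-\sigma|\le c\sqrt\Lambda$, where $c=H(1.21\sqrt\tau+1.59\sqrt H)/\sqrt n$. Suppose that one of the events $\{\pm(\sqrt A-\sigma)>c\sqrt\ell\}$ had probability above $e^{-\ell}$. Conditioning on it would give a law with $\Lambda<\ell$ that violates this inequality. So $|\sqrt A-\sigma|\le c\sqrt\ell$ with probability at least $1-2e^{-\ell}$.

Finally, $|\widehat G_t-G_t|\le\gamma^{n-t+1}H$, and hence
$$\Big|\sqrt{\widehat L(Q)}-\sqrt A\Big|\le H\sqrt{H/(2n)}\le\tfrac12H\sqrt{H\ell/n}.$$
The lemma follows by Cauchy–Schwarz, since $1.21^2+2.09^2<6$. ∎

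### A.3 The upper bounds

**Proof of Theorem 2.** Put $\varepsilon_0=H^2\tau\ell/n$, $x=\eta/24$ and $\theta=x/(H^2\tau)$. The left side of (5) is at most $2H^2$, and the right side is at least $375\varepsilon_0$. We may therefore assume $\sqrt{\varepsilon_0}\le H/10$.

*Decomposition.* Fix $X$. Let $g=Q-X$, let $S$ be as in Lemma 3, and put
$$\phi=\tfrac12g^2-gq=g\big(H\bar r-\tfrac12(Q+X)\big)=\tfrac12\big((X-H\bar r)^2-q^2\big).$$
Thus $|\phi|\le H|g|$ and $|\phi|\le H^2/2$. The estimated returns satisfy
$$\widehat G_t=H\bar r+\sum_{u=t}^n\gamma^{u-t}\tilde r(s_u)+\gamma^{n-t+1}H(\widehat r-\bar r).\tag{9}$$
With $T=S+\sum_t\phi(s_t)$, expanding the squares gives
$$\frac n2\big(\widehat L(X)-\widehat L(Q)\big)=T+H(\widehat r-\bar r)\sum_t\gamma^{n-t+1}g(s_t).$$
By Lemma 2(ii), $H|\widehat r-\bar r|\le\sqrt{\varepsilon_0}$ with probability at least $1-2e^{-\ell}$. On this event, for all $X$ and both signs $\varsigma=\pm1$,
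$$\frac{\varsigma n}2\big(\widehat L(X)-\widehat L(Q)\big)\le T_\varsigma:=\varsigma T+\sqrt{\varepsilon_0}\sum_t|g(s_t)|.\tag{10}$$

*The mean.* Since $\sum_{k\ge j}\gamma^kP^k\tilde r=\gamma^jP^jq$,
$$\mathbb ET=\frac n2\|g\|^2-\sum_{j=1}^n\gamma^j\langle g,P^jq\rangle .$$
We have $\|q\|\le H/2$, and (M) gives $\sum_{j\ge0}\|P^j-\Pi\|^2\le m\sum_{i\ge0}(1-m/\tau)^i=\tau$. By Cauchy–Schwarz,
$$\Big|\mathbb ET-\frac n2\|g\|^2\Big|\le\frac H2\sqrt{n\tau}\,\|g\|\le\frac n2\sqrt{\varepsilon_0}\,\|g\| .$$

*The exponential moment.* Take the functions $F_u$ of Lemma 3 for $\varsigma g$, and let $f_u=F_u+\varsigma\phi+\sqrt{\varepsilon_0}|g|$. Then $|f_u|\le2H^2$, $\|f_u\|\le2.5H\|g\|$, and
$$T_\varsigma=\Big(\varsigma S-\sum_uF_u(s_u)\Big)+\sum_uf_u(s_u).$$
Apply Cauchy–Schwarz, Lemma 3, and Lemma 2(i) with $b=4x/\tau$:
$$\begin{aligned}
\log\mathbb Ee^{\theta T_\varsigma/2}&\le\frac\theta2\Big(\sum_u\mu(f_u)+1.06\cdot6.25\,xn\|g\|^2\Big)\\
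&\le\frac{\theta n}4\Big((\varsigma+22x)\|g\|^2+3\sqrt{\varepsilon_0}\|g\|\Big)\\
&\le\frac{\theta n}4\Big((\varsigma+24x)\|g\|^2+\frac{9\varepsilon_0}{8x}\Big).
\end{aligned}$$
By (1), for each sign and with probability at least $1-e^{-\ell}$, all $\rho$ satisfy
$$\frac2n\mathbb E_\rho T_\varsigma\le(\varsigma+\eta)\mathcal E(\rho)+\frac{27\varepsilon_0}\eta+\frac{96H^2\tau(\mathrm{KL}(\rho)+\ell)}{\eta n}.$$
Together with (10), this proves (5).

*The Gibbs posterior.* Let $c(\rho)$ be the last term of (5). The posterior $\widehat\rho$ minimizes $\widehat L+c$. Two applications of (5) give
$$(1-\eta)\mathcal E(\widehat\rho)\le\widehat L(\rho)-\widehat L(Q)+c(\rho)\le(1+\eta)\mathcal E(\rho)+2c(\rho).$$
Divide by $1-\eta$ and use $\eta\le1/3$. ∎

**Proof of Theorem 1.** Put $\ell=\log(12/\delta)>2$, $\varepsilon_0=H^2\tau\ell/n$ and $\omega=(1-\eta)/(1+\eta)\ge1/2$. Then $\kappa=\omega\alpha/(1+\omega\alpha)$. We decompose
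$$\widehat L(\rho)-\kappa\widehat V=\big[\widehat L(\rho)-\widehat L(Q)\big]-\kappa\big[\widehat V-\widehat L(Q)\big]+(1-\kappa)\widehat L(Q).\tag{11}$$
The first term is controlled by (5).

For the second term, note that $\widehat V=\widehat L(H\bar r)-(\overline G-H\bar r)^2$. The constant critic $H\bar r$ has value error $\operatorname{var}Q$, and we apply (5) with the prior concentrated on it. By (9), $\overline G-H\bar r=\frac1n\sum_uc_u\tilde r(s_u)$ with deterministic $c_u\in[0,2H]$. Lemma 2(ii) bounds its square by $4\varepsilon_0$. So, with probability at least $1-6e^{-\ell}$,
$$\big|\widehat V-\widehat L(Q)-\operatorname{var}Q\big|\le\eta\operatorname{var}Q+127\varepsilon_0/\eta .$$

For the third term, Lemma 4 and $2\sigma z+z^2\le\eta\sigma^2+4z^2/(3\eta)$ give
$$|\widehat L(Q)-\sigma^2|\le\eta\sigma^2+\frac{8H^2(\tau+H)\ell}{\eta n}.$$
The factor $1-\kappa$ absorbs the extra horizon, because
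$$(1-\kappa)H\le\frac{2H}{1+\alpha}=\frac{2(1+\gamma)}{1-\gamma^2\lambda^2}\le4\tau .$$
After multiplication by $1-\kappa$, the remainder is therefore at most $40\varepsilon_0/\eta$.

All three estimates hold with probability at least $1-12e^{-\ell}=1-\delta$. Their remainders sum to at most $\operatorname{pen}(\rho)$. Inserting the lower estimates in (11) and using (7),
$$U(\rho)\ge\mathcal E(\rho)+\frac{\sigma^2-\alpha\operatorname{var}Q}{1+\omega\alpha}\ge\mathcal E(\rho)+\Phi .$$
Inserting the upper estimates,
$$U(\rho)\le\frac{\mathcal E(\rho)}\omega+\frac{\sigma^2-\omega^2\alpha\operatorname{var}Q}{\omega(1+\omega\alpha)}+3\operatorname{pen}(\rho).$$
By (7), the middle numerator equals $(1+\alpha)(\omega^2\Phi+(1-\omega^2)\Psi)$. Its denominator is at least $\omega^2(1+\alpha)$. The middle term is thus at most $\Phi+(\omega^{-2}-1)\Psi$. Finally, $\omega^{-1}\le1+3\eta$ and $\omega^{-2}-1\le9\eta$. ∎

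### A.4 The lower bounds

**Proof of Theorem 3(a).** If $\lambda=0$, then $P=\Pi$ and $\Phi=0$, and the claim is the definition of a certificate. Otherwise $P=\lambda K+(1-\lambda)\Pi$ for a $\mu$-preserving Markov kernel $K$. Every kernel of this form satisfies (G).

We build alternatives whose states contain the random seed of their own future, a device used for other purposes in [15]. The seed is hidden by a no-repetition argument in the spirit of [2, 11].

*Step 1: piecewise constant environments.* Suppose first that $r$, $X$ and both arguments of $p$ depend on $s$ only through $i=\lfloor ds\rfloor$, for an integer $d$. Write $s=(i+u)/d$ with $u\in[0,1)$, and view $K$ as a doubly stochastic matrix. Under $P$, the indices $i_t$ follow $\lambda K+(1-\lambda)\Pi$. The $u_t$ are i.i.d. uniform and independent of the indices.

Choose a measurable map $F$ such that $F(i,z)\sim K(i,\cdot)$ for uniform $z$. Choose also a measurable map $z\mapsto(z',z'')$ that turns one uniform variable into two independent ones. Then
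$$\Theta(i,z)=(F(i,z'),z'')$$
preserves the uniform law on $\{0,\dots,d-1\}\times[0,1)$. For uniform $z$, the first coordinates of $\Theta^k(i,z)$, $k\ge0$, form a $K$-chain started at $i$.

Define a stationary chain $(i_t,z_t,j_t)$ as follows. The pair $(i,z)$ moves by $\Theta$ with probability $\lambda$ and is otherwise redrawn uniformly. The $j_t$ are independent uniform draws from $\{0,\dots,J-1\}$. For a key $\vartheta\in[0,1)^J$, encode the state as
$$s=\frac{i+u}d,\qquad u=\frac{j+\big((z+\vartheta_j)\bmod1\big)}J .$$
This is a measure-preserving bijection onto $[0,1)$. It yields a kernel $P^\vartheta=\lambda K^\vartheta+(1-\lambda)\Pi$ that preserves $\mu$ and satisfies (G). Its indices $i_t$ have the same law as under $P$: in both cases they form independent stationary $K$-chains between redraws.

The value function of $P^\vartheta$ is
$$Q^\vartheta=H\bar r+\sum_{k\ge0}(\gamma\lambda)^k\,\tilde r\big(\Theta^k(i,z)\big),$$
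where $\tilde r$ reads the first coordinate. Up to a constant, this is the return of the $K$-chain at discount $\gamma\lambda$. Its conditional mean given $i$ is $Q$. Apply (6) to that chain and use $\operatorname{var}PQ=\lambda^2\operatorname{var}KQ$. For every key,
$$\|Q^\vartheta-X\|^2=\|Q-X\|^2+\frac{\gamma^2\lambda^2(\operatorname{var}Q-\operatorname{var}KQ)}{1-\gamma^2\lambda^2}=\|Q-X\|^2+\Phi .$$

Now draw the key uniformly. Conditionally on any hidden trajectory with $j_1,\dots,j_n$ distinct, the variables $(z_t+\vartheta_{j_t})\bmod1$ are i.i.d. uniform. The key-averaged law of $(s_1,\dots,s_n)$ is therefore within $n^2/J$ in total variation of its law under $P$. The certificate is valid for every key, so
$$\mathbb P\big(U_1\ge\|Q-X\|^2+\Phi\big)\ge1-\delta-n^2/J .$$

*Step 2: general environments.* For $d$ a power of two, let $E_d$ be the operator that averages over the $d$ cells. Put $P_d=E_dPE_d$, $r_d=E_dr$ and $X_d=E_dX$. The density $p_d$ of $P_d$ is at least $1-\lambda$.

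By martingale convergence, $p_d\to p$ in $L^1$, $r_d\to r$ and $X_d\to X$ in $L^2$, and $P_d\to P$ strongly. The corresponding value functions and offsets therefore satisfy $Q_d\to Q$ in $L^2$ and $\Phi_d\to\Phi$. Replacing one transition at a time shows that the trajectory laws under $P_d$ and $P$ differ by at most $n\|p_d-p\|_{L^1}$ in total variation.

Build the kernels $P_d^\vartheta$ as in Step 1, but equip them with the original $r$ and $X$. This changes the square root of the value error by at most $H\|r-r_d\|+\|X-X_d\|$, uniformly in $J$ and $\vartheta$. For any $\zeta>0$ and all large $d$, it follows that
$$\mathbb P\big(U_1\ge\|Q-X\|^2+\Phi-\zeta\big)\ge1-\delta-n^2/J-n\|p_d-p\|_{L^1}.$$
Let $J\to\infty$, then $d\to\infty$, then $\zeta\to0$. ∎

**Proof of Theorem 3(b).** Take $\mathcal S=\{0,1\}^M$, $r=0$ and $X_j(s)=\sqrt B\,s^{(j)}$. Then $Q=0$ and $\Phi=\Psi=0$. Put
$$p=\frac EB\le\frac14,\qquad a=\frac\varepsilon{6B}\le\frac16,\qquad \Delta=\max\big\{\sqrt{pa/2},\ a/2\big\}\le\frac14 .$$
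Let $\mu_0$ have independent Bernoulli$(p+\Delta)$ coordinates. For $j\ge1$, obtain $\mu_j$ by changing the mean of coordinate $j$ to $p$. Under $\mathbb P_j$, the chain stays in place with probability $\lambda$ and is otherwise redrawn from $\mu_j$. All these chains satisfy (G).

Reveal the redraw times, whose law does not depend on $j$. The data then consist of $N\sim1+\mathrm{Bin}(n-1,1/\tau)$ independent draws. Under $\mathbb P_0$ and given the redraw times, the likelihood ratios $L_j=d\mathbb P_j/d\mathbb P_0$ are independent with mean one. For one draw, the chi-square divergence is
$$\frac{\Delta^2}{(p+\Delta)(1-p-\Delta)}\le\frac{2\Delta^2}{p+\Delta}\le a .$$
The assumption $\varepsilon\le B$ implies $n\ge\tau$, so
$$\mathbb E_0L_j^2\le\mathbb E(1+a)^N\le e^{2an/\tau}=(M/\delta)^{1/3}\le1+\frac M{8\delta}.$$
The last step uses $y^{1/3}\le1+y/8$ for $y\ge8$. The average $\bar L$ of the $L_j$ thus satisfies $\mathbb E_0\bar L^2\le1+1/(8\delta)$.

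Let $\mathcal A$ be the event that $U_j<B(p+\Delta)$ for some $j$. Validity gives $\mathbb P_0(\mathcal A)\le\delta$. By Cauchy–Schwarz,
$$\frac1M\sum_{j=1}^M\mathbb P_j(\mathcal A)\le\sqrt{\delta+1/8}\le\frac12 .$$
Choose $j$ with $\mathbb P_j(\mathcal A)\le1/2$. In that environment $X_j$ has error $Bp=E$, and $B\Delta$ is the claimed excess. ∎

**Proof of Theorem 3(c).** On $[0,1)$, let $\chi=1$ on the first half and $\chi=-1$ on the second, and put $r=(1+\chi)/2$. For $0\le l\le\lambda$, let $\mathbb P_l$ have transition density $1+l\chi(s)\chi(s')\ge1-\lambda$. Its centered value function is $\chi/(2(1-\gamma l))$, so its offset is
$$\Phi_l=\frac{\gamma^2(\lambda^2-l^2)}{4(1-\gamma l)^2(1-\gamma^2\lambda^2)}.$$
Our environment is $l=\lambda$, and the critic is its value function. It has $\Phi=0$ and
$$\Psi=\frac{\gamma^2(1-\lambda^2)}{4(1-\gamma\lambda)^2(1-\gamma^2\lambda^2)}.$$

Let $\Delta=\sqrt{(1-\lambda^2)/(2n)}$, with $n$ large enough that $\Delta\le\min\{\lambda,1-\lambda\}$, and take $l=\lambda-\Delta$. Then $\lambda^2-l^2\ge\lambda\Delta$ and $1-\gamma l\le2(1-\gamma\lambda)$. Hence
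$$\Phi_l\ge\frac{\lambda\Delta\Psi}{4(1-\lambda^2)}\ge\frac\lambda8\Psi\sqrt{\tau/n}.$$

By part (a), $\mathbb P_l(U_1<\Phi_l)\le\delta$. Under $\mathbb P_l$, the signs $\chi(s_t)\chi(s_{t+1})$ are i.i.d. with mean $l$, so
$$\mathbb E_l\Big(\frac{d\mathbb P_\lambda}{d\mathbb P_l}\Big)^2=\Big(1+\frac{\Delta^2}{1-l^2}\Big)^{n-1}\le e^{1/2}<2 .$$
Cauchy–Schwarz gives $\mathbb P_\lambda(U_1<\Phi_l)\le\sqrt{2\delta}\le1/2$.

Finally, if $\gamma=\lambda\ge1/2$, then $\Psi/B=\gamma^2/\big(4(1+\gamma)^2(1+\gamma^2)\big)\ge1/72$. ∎
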